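# A short proof of the risk bound for regularized least-squares with operator-valued kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the effective-dimension risk bound of De Vito and Caponnetto [3] for vector-valued regularized least-squares. The hypotheses are unchanged and the constants are smaller. The regression residual is adjoined to the evaluation operator as an extra column, and the whole theorem then follows from one event: a single centered empirical mean has norm at most one. The tail estimate for this event is proved in a few lines.

## 1 Introduction

This note gives a new proof of Theorem 5 of [3], which bounds with high probability the excess risk of regularized least-squares (RLS) in terms of the effective dimension [15]. That theorem extends the scalar result of [1] and is the precursor of the upper bound in [2].

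The proof in [3] inverts the regularized empirical covariance and splits the sample error in two. It then controls the pieces by two Neumann series and three applications of a Bernstein inequality in Hilbert space. Later analyses shorten or sharpen this scheme. In [7], [4] the two pieces are kept together, by a formula found in [13]. In [7], [5] the Neumann series gives way to a second order decomposition of inverses, while [6], [4] use matrix or operator Bernstein inequalities. Each of these arguments still needs an estimate for the empirical covariance, a comparison of empirical and population inverses, and a separate estimate for the noise.

Two other routes lead to different statements. In [14] inverses are avoided by working with the optimality equations, and sup-norm bounds are obtained under assumptions on the eigenfunctions. The elementary argument of [8] needs no concentration at all. However, it gives a bound in expectation, for a well-specified model and with a larger bias term, so it does not recover the theorem of [3].

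Our proof has no separate covariance and noise events, no comparison of inverses and no union bound. If $u$ is the difference between the empirical and population RLS solutions, then

$$\|u\|_\rho^2+\lambda\|u\|_{\mathcal H}^2\le\|\Delta\|^2\left(a^2+\lambda\|u\|_{\mathcal H}^2\right),$$

where $a$ is the accuracy we aim for and $\Delta$ is one centered empirical mean, built using $a$. When $\|\Delta\|\le1$ the penalty cancels, leaving $\|u\|_\rho\le a$. One pointwise estimate of the summands of $\Delta$ produces all four stochastic terms of the bound and both conditions on the sample size. No lemma of [3] and no concentration theorem is assumed.

Several ingredients are borrowed. Subtracting the two optimality equations is standard [13], [14]. Treating the response as an extra column is familiar from the sketching of least-squares problems [12], [9]. Our tail estimate is a weak form of the inequality of [11]. Its proof follows the exponential moment method of [10], with the common smoothing $\sqrt{1+\|\cdot\|^2}$ of the norm taking over the role of the hyperbolic cosine. What we have not seen elsewhere is the scaling of the extra column by the target accuracy, and the resulting reduction of the theorem to one event.

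Section 2 describes the learning problem. Section 3 lists the hypotheses and proves an identity and the tail estimate. Section 4 contains the theorem and its proof.

## 2 Learning from examples

Let $X$ be a Polish space, $Y$ a real separable Hilbert space and $\rho$ a probability measure on $Z=X\times Y$. The *training set* $\mathbf z=((x_1,y_1),\dots,(x_\ell,y_\ell))$ consists of $\ell$ independent draws from $\rho$. For a scalar or vector-valued function $\phi$ on $Z$ we write

$$\mathbb E[\phi]=\int_Z\phi\,d\rho,\qquad \mathbb E_{\mathbf z}[\phi]=\frac1\ell\sum_{i=1}^\ell\phi(x_i,y_i).$$

The *expected risk* of $f:X\to Y$ is $I[f]=\mathbb E\|y-f(x)\|_Y^2$, and we put $\|f\|_\rho^2=\mathbb E\|f(x)\|_Y^2$.

Fix a real Hilbert space $\mathcal H$ of functions from $X$ to $Y$ and a number $\lambda>0$. The *RLS estimator* and its population counterpart are

$$f_{\mathbf z}^\lambda=\operatorname*{argmin}_{f\in\mathcal H}\left\{\mathbb E_{\mathbf z}\|y-f(x)\|_Y^2+\lambda\|f\|_{\mathcal H}^2\right\},\qquad f^\lambda=\operatorname*{argmin}_{f\in\mathcal H}\left\{I[f]+\lambda\|f\|_{\mathcal H}^2\right\}.$$

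The problem is to bound $I[f_{\mathbf z}^\lambda]-\inf_{f\in\mathcal H}I[f]$ at a prescribed confidence level $1-\eta$.

## 3 Notations and preliminary results

For operators between Hilbert spaces, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We use freely the relations $\|A\|\le\|A\|_2=\|A^*\|_2$ and $\|AB\|_2\le\min(\|A\|\|B\|_2,\|A\|_2\|B\|)$. The two hypotheses below are those of [3], and they are in force from now on.

**Hypothesis 1** *The space $\mathcal H$ is separable, and $f(x)=K_x^*f$ for all $f\in\mathcal H$ and $x\in X$, with bounded operators $K_x:Y\to\mathcal H$. The kernel $K(t,x)=K_t^*K_x$ takes Hilbert–Schmidt values, the function $(t,x)\mapsto\langle K(t,x)v,v'\rangle_Y$ is measurable for all $v,v'\in Y$, and there is $\kappa>0$ with $\|K(x,x)\|_2\le\kappa$ for all $x$.*

Put $T_x=K_xK_x^*$. By polar decomposition, $K_xK_x^*$ and $K_x^*K_x$ have the same Hilbert–Schmidt norm. Hence

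$$\|K_x\|^2=\|T_x\|\le\|T_x\|_2\le\kappa,\qquad\|f(x)\|_Y^2\le\kappa\|f\|_{\mathcal H}^2. \tag{1}$$

The vectors $K_tv$ span a dense subspace of $\mathcal H$, so $x\mapsto\langle f(x),v'\rangle_Y$ is measurable for every $f\in\mathcal H$ and $v'\in Y$. All our Hilbert spaces are separable, so the measurability of the maps used below follows by taking coordinates. In particular $T=\mathbb E[T_x]$ is a well defined positive operator, and $\langle Tf,f\rangle_{\mathcal H}=\|f\|_\rho^2$.

**Hypothesis 2** *Both $\mathbb E\|y\|_Y^2$ and $\operatorname{Tr}T$ are finite. The risk $I$ attains its minimum over $\mathcal H$ at some $f_{\mathcal H}$, and for some $M>0$*

$$\|y-f_{\mathcal H}(x)\|_Y^2\le M\quad\text{almost surely.} \tag{2}$$

The first proposition records what we need from the optimality of $f_{\mathcal H}$, $f^\lambda$ and $f_{\mathbf z}^\lambda$.

**Proposition 1** *For all $f\in\mathcal H$,*

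$$I[f]-I[f_{\mathcal H}]=\|f-f_{\mathcal H}\|_\rho^2. \tag{3}$$

*The minimizers $f^\lambda$ and $f_{\mathbf z}^\lambda$ exist and are unique, and for each fixed $\mathbf z$*

$$(T+\lambda)(f_{\mathbf z}^\lambda-f^\lambda)=(\mathbb E_{\mathbf z}-\mathbb E)\left[K_x\big(y-f_{\mathbf z}^\lambda(x)\big)\right]. \tag{4}$$

**PROOF.** Expanding the square gives

$$I[f+h]=I[f]-2\big\langle\mathbb E[K_x(y-f(x))],h\big\rangle_{\mathcal H}+\|h\|_\rho^2.$$

At $f=f_{\mathcal H}$ the linear term must vanish, which proves (3).

Adding the penalty, we see that $f$ minimizes $I[f]+\lambda\|f\|_{\mathcal H}^2$ exactly when $\mathbb E[K_x(y-f(x))]=\lambda f$. This equation reads $(T+\lambda)f=\mathbb E[K_xy]$, so it has a unique solution. The same holds with $\mathbb E_{\mathbf z}$ in place of $\mathbb E$. Therefore

$$\mathbb E_{\mathbf z}[K_x(y-f_{\mathbf z}^\lambda(x))]=\lambda f_{\mathbf z}^\lambda,\qquad\mathbb E[K_x(y-f_{\mathbf z}^\lambda(x))]=\lambda f^\lambda-T(f_{\mathbf z}^\lambda-f^\lambda),$$

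and (4) is the difference of these two equations. ∎

The second proposition is the only probabilistic tool.

**Proposition 2** *Let $\xi$ be a measurable map from $Z$ to a real separable Hilbert space $\mathcal K$. Suppose that $\|\xi\|_{\mathcal K}\le b$ almost surely, with $b>0$, and that $\mathbb E\|\xi\|_{\mathcal K}^2\le\sigma^2$. Put $V=b^2/\ell^2+\sigma^2/\ell$. Then, for $0<\eta<1$, with probability greater than $1-\eta$,*

$$\|(\mathbb E_{\mathbf z}-\mathbb E)[\xi]\|_{\mathcal K}^2\le4V\log^2(4/\eta).$$

**PROOF.** The centered variable $\zeta=(\xi-\mathbb E\xi)/(2\ell\sqrt V)$ satisfies $\|\zeta\|_{\mathcal K}\le1$ and $v:=\mathbb E\|\zeta\|_{\mathcal K}^2\le1/(4\ell)$.

Let $\varphi(p)=\sqrt{1+\|p\|_{\mathcal K}^2}$. Fix $p\in\mathcal K$ and put $d=\varphi(p+\zeta)-\varphi(p)$. Since $\varphi$ is 1-Lipschitz, $|d|\le\|\zeta\|_{\mathcal K}\le1$. Jensen's inequality, $\mathbb E\zeta=0$ and $\varphi\ge1$ give

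$$\mathbb E\,d\le\sqrt{\varphi(p)^2+v}-\varphi(p)\le v/2.$$

As $e^d\le1+d+d^2$ for $|d|\le1$, we obtain $\mathbb E\,e^d\le1+3v/2\le e^{3/(8\ell)}$. That is,

$$\mathbb E\,e^{\varphi(p+\zeta)}\le e^{3/(8\ell)}e^{\varphi(p)}\qquad\text{for all }p\in\mathcal K.$$

Apply this to the independent summands of $\Sigma=\sum_{i=1}^\ell\zeta(x_i,y_i)$, one at a time. The mean of $e^{\varphi(\Sigma)}$ is then at most $e^{3/8}e^{\varphi(0)}=e^{11/8}<4$. By Markov's inequality, $\|\Sigma\|_{\mathcal K}\le\varphi(\Sigma)\le\log(4/\eta)$ with probability greater than $1-\eta$. Finally, $(\mathbb E_{\mathbf z}-\mathbb E)[\xi]=2\sqrt V\,\Sigma$. ∎

## 4 Risk bound

As in [3], the bound involves three quantities:

1. the *residual* $\mathcal A(\lambda)=\|f^\lambda-f_{\mathcal H}\|_\rho^2$;
2. the *reconstruction error* $\mathcal B(\lambda)=\|f^\lambda-f_{\mathcal H}\|_{\mathcal H}^2$;
3. the *effective dimension* $\mathcal N(\lambda)=\operatorname{Tr}[(T+\lambda)^{-1}T]$.

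We collect the stochastic terms in

$$\mathcal R=\frac{\kappa^2\mathcal B(\lambda)}{\ell^2\lambda}+\frac{\kappa\mathcal A(\lambda)}{\ell\lambda}+\frac{\kappa M}{\ell^2\lambda}+\frac{M\mathcal N(\lambda)}{\ell}.$$

**Theorem 3** *Assume Hypotheses 1 and 2. Let $\lambda>0$, $0<\eta<1$ and $C\ge32\log^2(4/\eta)$, and suppose that*

$$\ell\ge\frac{C\kappa}{2\lambda}\max\left(\mathcal N(\lambda),\sqrt{2/C}\right). \tag{5}$$

*Then, with probability greater than $1-\eta$,*

$$I[f_{\mathbf z}^\lambda]-I[f_{\mathcal H}]\le2\mathcal A(\lambda)+C\,\mathcal R. \tag{6}$$

Theorem 5 of [3] follows by taking $C=C_\eta=128\log^2(8/\eta)$. Indeed, (5) is then its condition (29), and since $C_\eta\ge2$ the right side of (6) is at most $C_\eta(\mathcal A(\lambda)+\mathcal R)$, which is its bound (28).

**PROOF.** Put $S=T+\lambda$ and $a=\sqrt{C\mathcal R/2}>0$. For $(x,y)\in Z$ define a linear operator $\xi(x,y):\mathbb R\oplus\mathcal H\to\mathcal H$ by

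$$\xi(x,y)(s,h)=S^{-1/2}K_x\left(\frac sa\big(y-f^\lambda(x)\big)-\frac{h(x)}{\sqrt\lambda}\right).$$

The map $\xi$ does not depend on the training set. Let $\Delta=(\mathbb E_{\mathbf z}-\mathbb E)[\xi]$.

**Step 1: (6) holds whenever $\|\Delta\|\le1$.** Let $u=f_{\mathbf z}^\lambda-f^\lambda$. The operator $\xi(x,y)$ sends the vector $(a,\sqrt\lambda\,u)$ to $S^{-1/2}K_x(y-f_{\mathbf z}^\lambda(x))$. So (4) says that $S^{1/2}u=\Delta(a,\sqrt\lambda\,u)$, and taking squared norms gives

$$\|u\|_\rho^2+\lambda\|u\|_{\mathcal H}^2\le\|\Delta\|^2\left(a^2+\lambda\|u\|_{\mathcal H}^2\right). \tag{7}$$

If $\|\Delta\|\le1$, it follows that $\|u\|_\rho^2\le a^2$. Then (3) yields

$$I[f_{\mathbf z}^\lambda]-I[f_{\mathcal H}]=\|(f^\lambda-f_{\mathcal H})+u\|_\rho^2\le2\mathcal A(\lambda)+2a^2,$$

which is (6).

**Step 2: $\|\Delta\|\le1$ with probability greater than $1-\eta$.** Let

$$w(x)=\min\left(\|S^{-1/2}K_x\|_2^2,\ \kappa/\lambda\right),$$

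where the first entry may be infinite. If $(e_k)$ is an orthonormal basis of $\mathcal H$, monotone convergence gives

$$\mathbb E\,w\le\sum_k\mathbb E\|K_x^*S^{-1/2}e_k\|_Y^2=\operatorname{Tr}[S^{-1/2}TS^{-1/2}]=\mathcal N(\lambda). \tag{8}$$

By (1) and $\|S^{-1/2}\|^2\le1/\lambda$, we have $\|S^{-1/2}K_x\|^2\le w(x)$ and $\|S^{-1/2}T_x\|_2^2\le\kappa\,w(x)$. Write $g=f^\lambda-f_{\mathcal H}$. Using (2), we obtain almost surely

$$\begin{aligned}\|\xi(x,y)\|_2^2&=\frac{\|S^{-1/2}K_x(y-f^\lambda(x))\|_{\mathcal H}^2}{a^2}+\frac{\|S^{-1/2}T_x\|_2^2}{\lambda}\\&\le w(x)\left(\frac{2M+2\|g(x)\|_Y^2}{a^2}+\frac\kappa\lambda\right).\end{aligned} \tag{9}$$

To bound (9) uniformly, use $w\le\kappa/\lambda$ and $\|g(x)\|_Y^2\le\kappa\mathcal B(\lambda)$. To bound its mean, use (8) and $\mathbb E[w(x)\|g(x)\|_Y^2]\le\kappa\mathcal A(\lambda)/\lambda$. Thus Proposition 2 applies, in the space of Hilbert–Schmidt operators from $\mathbb R\oplus\mathcal H$ to $\mathcal H$, with

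$$b^2=\frac2{a^2}\cdot\frac{\kappa M+\kappa^2\mathcal B(\lambda)}{\lambda}+\frac{\kappa^2}{\lambda^2},\qquad\sigma^2=\frac2{a^2}\left(M\mathcal N(\lambda)+\frac{\kappa\mathcal A(\lambda)}\lambda\right)+\frac{\kappa\mathcal N(\lambda)}\lambda.$$

By the choice of $a$ and the two conditions in (5),

$$V=\frac{b^2}{\ell^2}+\frac{\sigma^2}\ell=\frac{2\mathcal R}{a^2}+\frac{\kappa^2}{\ell^2\lambda^2}+\frac{\kappa\mathcal N(\lambda)}{\ell\lambda}\le\frac4C+\frac2C+\frac2C=\frac8C.$$

Hence, with probability greater than $1-\eta$,

$$\|\Delta\|^2\le\|\Delta\|_2^2\le\frac{32\log^2(4/\eta)}{C}\le1. \tag{10}$$

Together with Step 1, this proves the theorem. ∎

The same event also controls the error in $\mathcal H$. If $C\ge64\log^2(4/\eta)$, as is the case for $C=C_\eta$, then (10) gives $\|\Delta\|^2\le1/2$. Inequality (7) then yields $\|f_{\mathbf z}^\lambda-f^\lambda\|_{\mathcal H}^2\le C\mathcal R/(2\lambda)$.
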